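# Deep linear transformers have local minima that waste half of their layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Cheng, Daneshmand and Sra showed that preconditioned gradient descent is essentially a critical point of the training loss of a multi-layer linear transformer. They left open a basic question: *what are the other critical points, and how suboptimal can they be?* We prove that the landscape of their sparse model is not benign at any depth $L\ge2$, even for Gaussian data and arbitrarily long prompts. With $n$ examples per prompt, the optimal loss is $\Theta(n^{-L})$. Yet for a fixed covariance with one large eigenvalue, there are local minima with loss $\Theta(n^{-k})$ for every integer $L/2\le k<L$. They run a block coordinate method with negative step sizes. There are also critical points with loss $\Theta(1/n)$, the rate of a single layer. We then give two ways to avoid such points. For commuting data and task covariances, gradient flow from small initialization reaches the optimal rate and learns the inverse covariance in every layer. For general bounded prompts, weight decay over positive semidefinite preconditioners makes every stationary point of a deep enough model nearly Bayes-optimal.

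## 1 Introduction

A transformer trained on random regression problems can solve a new problem from the examples in its prompt (Garg et al., 2022). A leading explanation is that its layers carry out steps of gradient descent (von Oswald et al., 2023). This explanation requires more than the existence of suitable weights, because training must find them by local search on a non-convex loss.

Ahn et al. (2023) began the study of this loss for attention without softmax. For one layer they found a global minimizer, which takes one preconditioned gradient step. For many layers they proved that the weights implementing gradient descent with preconditioner $\Sigma^{-1}$ include points of arbitrarily small gradient. Their experiments converged to such weights. They closed by asking for the algorithmic meaning and the suboptimality of the remaining critical points.

There is good reason to expect a benign answer. In their sparse model, the loss is a convex quadratic in each layer separately. For infinitely long prompts it is the loss of a deep linear network, and every critical point is a global minimum. This paper shows that *sampling noise in the prompt, however small, can create spurious local minima whose suboptimality grows exponentially with depth.*

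***Overview of the results.***

▶ We locate the Gaussian critical values. Critical points with bounded weights have loss between order $n^{-L}$ and order $n^{-1}$. Only weights close to $\Sigma^{-1}$ in every layer attain the first order (Proposition 1).

▶ Our main result constructs, at every depth, local minima with loss $\Theta(n^{-k})$ for each integer $L/2\le k<L$. Each comes with an open set of initializations from which gradient flow fails. We also construct critical points with loss $\Theta(1/n)$, so the range above is sharp (Theorem 1).

▶ We prove that gradient flow from small initialization avoids these points. With $L$ untied weight matrices, it converges to preconditioned gradient descent and comes within a constant factor of the optimal loss (Theorem 2).

▶ Beyond Gaussian data, we show that positivity and weight decay together remove all bad stationary points, with bounds polynomial in every parameter (Theorem 3).

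### 1.1 Related works

For a single layer, Mahankali et al. (2024) describe the optimum and Zhang et al. (2024) prove convergence of gradient flow. Cheng et al. (2024) extend the stationary-point construction of Ahn et al. to nonlinear attention. Vladymyrov et al. (2024) and Gatmiry et al. (2024b) study which solvers a given depth can express.

The closest work on deep landscapes is Gatmiry et al. (2024a). They name the characterization of all stationary points of the multi-layer model, and convergence to gradient descent in it, as open. They then treat *looped* models, whose layers share one matrix. For isotropic data they prove that gradient flow reaches loss $O(n^{-1/2})$ at fixed dimension and depth. Ott (2026) reports skew-symmetric components in looped minimizers. Bordelon et al. (2026) derive training dynamics in asymptotic regimes, including diagonal dynamics of a tied model for commuting covariances. Barnfield et al. (2026) prove convergence for a deep cross-attention model with scalar parameters. To our knowledge, neither spurious local minima nor convergence at the optimal rate were known for the untied matrix model.

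Deep linear networks have no spurious local minima (Kawaguchi, 2016; see Hardt and Ma, 2017, for residual networks). The proof of Theorem 2 uses an approximate form of their balancedness property (Arora et al., 2018). The proof of Theorem 3 builds on the idea that weight decay nearly equalizes weight norms across residual layers (Owhadi, 2020; see also Jacot and Kaiser, 2024). Gao et al. (2024) obtain convergence with weight decay in a mean-field limit, under universality and support assumptions.

## 2 Setting: the in-context loss of an untied linear transformer

***Data distribution.*** A prompt consists of covariates $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$, labels $y^{(i)}=\langle w_\star,x^{(i)}\rangle$, and a query $x=x^{(n+1)}$. The task vector $w_\star\sim\mathcal N(0,\Omega)$ is independent of the covariates and the query. Put $H=\frac1n\sum_{i\le n}x^{(i)}x^{(i)\top}$. Except in Section 5.2, the $x^{(i)}$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma,\Omega\succ0$.

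***Architecture.*** Let $Z_0$ have columns $(x^{(i)},y^{(i)})$ for $i\le n$ and last column $(x,0)$. We use the sparse parametrization of Ahn et al. (2023, Section 4):
$$Z_l=Z_{l-1}+\tfrac1nPZ_{l-1}\begin{bmatrix}I_n&0\\0&0\end{bmatrix}Z_{l-1}^\top Q_lZ_{l-1},\qquad P=\begin{bmatrix}0_{d\times d}&0\\0&1\end{bmatrix},\quad Q_l=-\begin{bmatrix}A_l^\top&0\\0&0\end{bmatrix}.$$
The matrices $A_1,\dots,A_L\in\mathbb R^{d\times d}$ are arbitrary, and the prediction is $-[Z_L]_{d+1,n+1}$. By their Lemma 1, the prediction equals $\langle x,w_L\rangle$, where $w_0=0$ and $w_l=w_{l-1}-A_lH(w_{l-1}-w_\star)$. The in-context loss is therefore
$$f(A)=\mathbb E\big(x^\top(I-A_LH)\cdots(I-A_1H)\,w_\star\big)^2 .$$

***Whitened coordinates.*** For Gaussian data, set $\varepsilon=n^{-1/2}$ and
$$W_l=\Sigma^{1/2}A_l\Sigma^{1/2},\qquad B_l=I-W_l,\qquad D=\Sigma^{1/2}\Omega\Sigma^{1/2},\qquad \Sigma^{-1/2}H\Sigma^{-1/2}=I+\varepsilon S_n .$$
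Then
$$f=\mathbb E\,\|R(S_n)D^{1/2}\|_F^2,\qquad R=F_L\cdots F_1,\qquad F_l(S)=B_l-\varepsilon W_lS. \tag{1}$$
The choice $B_l=0$ is a gradient step preconditioned by $\Sigma^{-1}$. We write $\sigma_1\ge\dots\ge\sigma_d$ for singular values and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, constants may depend on $d,L,\Sigma,\Omega$, but not on $n$.

***Goal: the critical points beyond gradient descent.*** Table 1 lists the settings we treat.

| Result | Covariates | $w_\star$ | Guarantee |
|---|---|---|---|
| Proposition 1 | $\mathcal N(0,\Sigma)$ | $\mathcal N(0,\Omega)$ | range of critical values |
| Theorem 1 | $\mathcal N(0,\Sigma)$, one spike | $\mathcal N(0,I)$ | spurious local minima |
| Theorem 2 | $\mathcal N(0,\Sigma)$ | $\mathcal N(0,\Omega)$, $\Sigma\Omega=\Omega\Sigma$ | gradient flow attains $n^{-L}$ |
| Theorem 3 | bounded, with a spectral gap | $\mathcal N(0,\Omega)$ | all regularized stationary points are good |

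*Table 1: Distributions and guarantees.*

## 3 The range of critical values

The following bound holds at every point of the parameter space.

**Proposition 1 (Critical values).** *There is $c>0$ such that, for all $n\ge d$ and all weights,*
$$f\ \ge\ c\prod_{l=1}^L\prod_{i=1}^d\big(\sigma_i(B_l)+\varepsilon\big)^{2/d}. \tag{2}$$
*In particular, $f$ is coercive and $\min f=\Theta(n^{-L})$. Any weights with loss $O(n^{-L})$ satisfy $A_l=\Sigma^{-1}+O(n^{-1/2})$ for every $l$. Moreover, all critical points in a fixed bounded set satisfy $f=O(1/n)$ and $B_L\cdots B_1=O(n^{-1/2})$.*

The proof is in Appendix A. The result has two algorithmic readings.

- The equation $B_L\cdots B_1=0$ says that the network solves the population problem $H=\Sigma$ exactly. Every bounded critical point is asymptotically such a solver.
- By (2), loss $O(n^{-k})$ requires the kernels of the limiting $B_l$ to have total dimension at least $kd$. A layer that handles only a subspace earns only a fraction of a step.

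## 4 Spurious local minima at every depth

We take $\Omega=I$, as in the one-layer theorem of Ahn et al., and $\Sigma=\mathrm{diag}(1,\dots,1,\omega)$. Call $e=e_d$ the *spike* and $e^\perp$ the *bulk*.

### 4.1 Warm-up: two layers that make one step

For large $\omega$, the loss is dominated by $\omega\,\mathbb E|Re|^2$. One gradient step leaves the residual $-\varepsilon S_ne$, of mean square $(d+1)/n$. Most of it is noise that leaks from the spike into the bulk.

Now take two layers $W_1=J$ and $W_2=-J$, where $J=I-2ee^\top$. The first solves the bulk and steps *backwards* on the spike. The second does the reverse. Together they form a sweep of a block coordinate method, with residual
$$F_2F_1=-\varepsilon(S+JSJ)+O(\varepsilon^2).$$
The leak cancels, and the mean square on the spike is about $8/n$.

Two honest gradient steps would give $O(n^{-2})$. To reach them, however, the first layer's step on the spike must pass through zero. There the cancellation is impossible, and the error returns to order $d/n$. Our main theorem shows that this barrier survives arbitrary matrix perturbations, and that it can be repeated through the whole network.

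### 4.2 Multi-layer transformers

**Theorem 1 (Spurious local minima).** *Fix $L\ge2$. Let $d\ge d_0(L)$ and $\omega\ge\omega_0(d,L)$, and take $\Sigma=\mathrm{diag}(1,\dots,1,\omega)$ and $\Omega=I$. For all sufficiently large $n$, the following points exist, with weights bounded independently of $n$.*

*(a) For every integer $k$ with $L/2\le k<L$, there is a local minimizer of $f$ with loss $\Theta(n^{-k})$. With $K=L-k$, it has the following structure.*

- *For $g\le K$, the matrix $B_{2g-1}$ is within $O(\varepsilon)$ of rank one, $B_{2g}B_{2g-1}=O(\varepsilon)$, and $z^\top A_{2g-1}z<0$ for some $z$.*
- *For $l>2K$, we have $A_l=\Sigma^{-1}+O(\varepsilon)$.*

*Gradient flow started anywhere in a neighborhood of this point has loss at least $cn^{-k}$ for all time.*

*(b) There is a critical point of $f$ with loss $\Theta(1/n)$.*

The worst minimizer in (a) exceeds the optimum by a factor of order $n^{\lfloor L/2\rfloor}$. It achieves the rate of a network of half the depth. Factoring $A_l$ into key and query matrices, or splitting it among several heads, does not remove these minima, because the loss depends on the new parameters continuously through $A_l$.

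We prove Theorem 1 in Appendix B. The argument does not compute a Hessian. Instead, it builds a region whose minimum lies in its interior. The top-degree part of the polynomial $R(S)$ supplies the barrier, and (2) controls the lower-degree parts.

## 5 Avoiding the spurious minima

### 5.1 Gradient flow from small initialization

By Theorem 1, a proof that training learns gradient descent must use the initialization. The next result covers both priors of Ahn et al., $\Omega=I$ and $\Omega=\Sigma^{-1}$, and hence the distribution of Theorem 1.

**Theorem 2 (Training finds preconditioned gradient descent).** *Let $L\ge2$, $n\ge\max(d,3)$ and $\Sigma\Omega=\Omega\Sigma$. The flow $\dot A_l=-\nabla_{A_l}f$ converges to a critical point $A^\infty$.*

*(a) Let $\kappa=\mathrm{cond}(\Sigma\Omega)\,\mathrm{cond}(\Sigma^3\Omega)$. If $A(0)=0$, then for a universal constant $C$,*
$$f(A^\infty)\le175\,\kappa^2\left(\frac{C\kappa L^3(d+L)\log n}{n}\right)^{L}f(0).$$

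*(b) There is $C'=C'(d,L,\Sigma,\Omega)$ such that, for all large $n$ and every initialization with $\max_l\|A_l(0)\|\le n^{-C'}$,*
$$f(A^\infty)\le C'\min f\qquad\text{and}\qquad\max_l\|A_l^\infty-\Sigma^{-1}\|\le C'n^{-1/2}.$$

Small initialization keeps the layers balanced, so none of them specializes to a subspace until the loss is below that of every point in Theorem 1. See Appendix C.

### 5.2 Positive preconditioners with weight decay

The minima of Theorem 1 use negative steps and divide the work unevenly among layers. This suggests minimizing
$$f(A)+\lambda\sum_l\|A_l\|_F^2\qquad\text{over symmetric }A_l\text{ with }0\preceq A_l\preceq\tfrac12I. \tag{3}$$
A point is *stationary* if no feasible direction has negative derivative. Let $f_{\rm Bayes}$ be the least risk of any predictor based on the prompt.

**Theorem 3 (All regularized stationary points are good).** *Let $x^{(1)},\dots,x^{(n+1)}$ have any joint law with $H\preceq I$ almost surely and $\mathbb E|x|^2\le1$. Normalize $\|\Omega\|=1$ and put $\nu=\|\Omega\|_F$. Suppose the nonzero eigenvalues of $\Omega^{1/2}H\Omega^{1/2}$ are almost surely at least $\mu>0$. If $L\ge8\nu$ and $\lambda=12\sqrt{\nu L}$, then every stationary point of (3) satisfies*
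$$f(A)-f_{\rm Bayes}\le\frac{40\,\nu^{7/4}}{\mu\,L^{1/4}}.$$

The covariates may be dependent, their covariance may change from prompt to prompt, and $n<d$ is allowed. In the residual scaling $A_l=\bar A_l/L$, the penalty is $12\sqrt{\nu/L}$ times the mean of $\|\bar A_l\|_F^2$, so its coefficient vanishes with depth. The proof is in Appendix D.

## 6 Discussion

Whether a deep linear transformer learns gradient descent depends on how it is trained. On one fixed Gaussian distribution, small initialization yields $L$ preconditioned steps, while another open set of initializations yields the rate of only $\lceil L/2\rceil$. Two questions remain.

**The worst local minimum.** We do not know whether local minima can have exponent below $L/2$. Theorem 1(b) reaches exponent $1$, but only for critical points. The thresholds on $d$, $\omega$ and $n$ in Theorem 1 are also not explicit.

**Matched priors and larger parameter spaces.** Our barrier needs $D$ to be anisotropic. For $\Omega=\Sigma^{-1}$, the prior in the multi-layer theorems of Ahn et al., Proposition 1 and Theorem 2 apply, but we leave open whether spurious minima exist. We also do not treat layers that update the covariates.

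# Appendix

## A Proof of Proposition 1

Write a symmetric matrix as $S_{ij}=\gamma_{ij}$ for $i<j$ and $S_{ii}=\sqrt2\gamma_{ii}$. Let $\Gamma$ be the random matrix obtained from independent standard normal $\gamma$'s.

The matrix $S_n$ converges in law to $\Gamma$. Its moments are polynomials in $\varepsilon$ and converge to those of $\Gamma$. For $n\ge d$ it has a density. Fix any norm on the polynomials in $S$ of bounded degree, and fix $0<s\le2$. Compactness of the unit sphere gives
$$(\mathbb E|p(S_n)|^s)^{1/s}\asymp\|p\|\ \text{ uniformly in }n\ge d,\qquad\|pq\|\asymp\|p\|\,\|q\|. \tag{4}$$

***1. The determinant of one layer.*** Let $[O_1\ O_2]$ be a $d\times2d$ matrix with orthonormal rows. We claim that $\det(O_1-O_2S)$ does not vanish identically on symmetric $S$.

Choose $S$ to maximize the rank of $O_1-O_2S$. Suppose this matrix has nonzero left and right null vectors $y$ and $z$. Then $O_2^\top y\ne0$, since otherwise $O_1^\top y=0$ as well. So some symmetric $S'$ has $y^\top O_2S'z\ne0$. Replacing $S$ by $S+tS'$ for small $t\neq0$ raises the rank, a contradiction.

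By compactness, $\|\det(O_1-O_2S)\|\ge c$ uniformly in $[O_1\ O_2]$.

Now put $M=(BB^\top+\varepsilon^2WW^\top)^{1/2}$. Since $B+W=I$, we have $I\preceq2BB^\top+2WW^\top$, and so $BB^\top+\varepsilon^2I\preceq3M^2$. The matrix $M^{-1}[B\ \ \varepsilon W]$ has orthonormal rows. Hence
$$\|\det(B-\varepsilon WS)\|\ge c\det M\ge c'\prod_i(\sigma_i(B)+\varepsilon).$$

***2. The lower bound.*** By the AM–GM inequality, $f\ge\lambda_{\min}(D)\,d\;\mathbb E|\det R|^{2/d}$. Step 1 and (4) now give (2). Coercivity follows, and the choice $B_l=0$ has loss $O(\varepsilon^{2L})$. Each of the $dL$ quantities $\sigma_i(B_l)+\varepsilon$ is at least $\varepsilon$. So $f=O(\varepsilon^{2L})$ forces each to be $O(\varepsilon)$.

***3. Critical points.*** The derivative of $F_1$ under scaling of $B_1$ is $B_1(I+\varepsilon S)=F_1+\varepsilon S$. At a critical point, therefore,
$$f=-\varepsilon\,\mathbb E\langle RD^{1/2},F_L\cdots F_2S_nD^{1/2}\rangle.$$
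For bounded weights, Cauchy–Schwarz gives $f=O(\varepsilon^2)$. By (4), the constant coefficient $B_L\cdots B_1$ of $R$ is $O(\varepsilon)$. ∎

## B Proof of Theorem 1

### B.1 Local minima

Fix $k$ and put
$$K=L-k,\qquad m=L-2K,\qquad h=2^KK!,\qquad\delta=\frac1{10K}.$$
Thus $k=K+m$. We choose $d$ large, then $\omega$ large, then a radius $r$ small, and finally $n$ large. There are finitely many $k$, so common thresholds exist.

***Proof outline.*** Step 1 sets up a norm on polynomials. Step 2 shows that a pair of layers with small output has a rigid form. Step 3 uses this to define a compact trap $\mathcal T$. Step 4 shows that misalignments of different pairs cannot cancel. Step 5 exhibits a point of small loss near $\mathcal T$. Step 6 shows that the minimizers over a neighborhood of $\mathcal T$ are interior.

***1. A norm on polynomials.*** We use the Fock inner product (see Janson, 1997). Monomials in $\gamma$ are orthogonal, and $\|\gamma^\alpha\|^2=\alpha!$. For vector or matrix polynomials we sum over entries. If $p$ has degree at most $N$ and degree-$N$ part $p_N$, its Hermite expansion gives
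$$\mathbb E|p(\Gamma)|^2\ge\|p_N\|^2. \tag{5}$$

Multiplication by a coordinate $\gamma_a$ has adjoint $\partial_a$, so
$$\langle\gamma_a\phi,\gamma_b\phi'\rangle=\mathbf 1_{a=b}\langle\phi,\phi'\rangle+\langle\partial_b\phi,\partial_a\phi'\rangle.$$
Let $\phi$ be scalar and homogeneous of degree $N$, and let $v$ be a unit vector. Then
$$\|\phi\cdot z^\top Sv\|^2\ge\big(|z|^2+(z^\top v)^2\big)\|\phi\|^2,\qquad\|\phi\|^2\ge2^NN!\,\phi(ee^\top)^2. \tag{6}$$
The first bound follows from the identity above. The second keeps only the monomial $\gamma_{dd}^N$.

Let $\mathsf D_{yj}$ be the adjoint of multiplication by $(Sy)_j$. For a vector polynomial $\chi$, homogeneous of degree $N$, define
$$[\chi]_y^2=\|y^\top\chi\|^2+\sum_{i,j}\|\mathsf D_{yj}\chi_i\|^2 .$$
The same identity gives
$$\langle y^\top S\chi,y'^\top S\chi'\rangle=(y^\top y')\langle\chi,\chi'\rangle+\langle y'^\top\chi,y^\top\chi'\rangle+\sum_{i,j}\langle\mathsf D_{y'j}\chi_i,\mathsf D_{yi}\chi'_j\rangle.$$
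By Cauchy–Schwarz and Euler's identity $\sum_a\|\partial_a\chi\|^2=N\|\chi\|^2$, we obtain
$$\big|\langle y^\top S\chi,y'^\top S\chi'\rangle-(y^\top y')\langle\chi,\chi'\rangle\big|\le[\chi]_{y'}[\chi']_y,\qquad\sum_{j=1}^d[\chi]_{y_j}^2=(2N+1)\|\chi\|^2, \tag{7}$$
where $(y_j)$ is any orthonormal basis. In particular, for a unit vector $y$ and orthonormal $y_1,\dots,y_p$,
$$\|y^\top S\chi\|^2\le(2N+2)\|\chi\|^2,\qquad\sum_{j\le p}\|y_j^\top S\chi\|^2\ge(p-2N-1)\|\chi\|^2. \tag{8}$$

***2. One pair of layers.*** For consecutive layers with weights $B=I-W$ and then $B'=I-W'$,
$$\varepsilon^{-1}F'F=C-T(S)+\varepsilon W'SWS,\qquad C=\varepsilon^{-1}B'B,\qquad T(S)=W'SB+B'WS. \tag{9}$$
Suppose $B=va^\top$ with $|v|=1$, and $B'v=0$. For a homogeneous vector polynomial $\psi\neq0$ of degree $N<K$, set
$$\phi=a^\top\psi,\qquad\xi=\phi v,\qquad\zeta=W\psi=\psi-\xi.$$
Then $\psi':=T(S)\psi=S\xi+B'S\zeta$. In Steps 2 and 3, $o(1)$ refers to $d\to\infty$ and is uniform over the weights and over $\psi$.

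**Lemma 1.** *Fix $M$. Suppose $\langle\psi,\zeta\rangle\le0$ and $\|\psi'\|\le M\|\phi\|$. For large $d$ there is $\tau\in(-1,0)$ such that*
$$\zeta=\tau\xi+\Delta,\qquad\Delta\perp\xi,\qquad\|\Delta\|=o(1)\,|\tau|\,\|\xi\|. \tag{10}$$
*The matrix $G=I+\tau B'$ satisfies $Gv=v$ and $\|G\|\le2M+1$. For every unit vector $y$,*
$$\|y^\top\psi'-\phi\cdot(G^\top y)^\top Sv\|=o(1)\|\phi\|. \tag{11}$$

*Proof.* The sign condition gives $\|\phi\|^2=\|\xi\|^2\ge\|\psi\|^2+\|\zeta\|^2>0$. Take a singular value decomposition $B'^\top y_j=\sigma_jy_j'$, with two orthonormal bases.

Average over $j$, using (7) and $\sum_j\|y_j^\top\psi'\|^2\le M^2\|\xi\|^2$. We find one index $j$ such that

- $\|y_j^\top\psi'\|$, $[\xi]_{y_j}$ and $[\xi]_{y'_j}$ are at most $o(1)\|\xi\|$;
- $[\zeta]_{y_j}$ and $[\zeta]_{y_j'}$ are at most $o(1)\|\zeta\|$.

Apply (7) to $y_j^\top\psi'=y_j^\top S\xi+\sigma_jy_j'^\top S\zeta$. This gives
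$$\|\xi\|^2+2\sigma_j(y_j^\top y'_j)\langle\xi,\zeta\rangle+\sigma_j^2\|\zeta\|^2=o(1)\big(\|\xi\|^2+\sigma_j^2\|\zeta\|^2\big).$$
Hence $\zeta\ne0$ and $|\langle\xi,\zeta\rangle|=(1-o(1))\|\xi\|\|\zeta\|$. This is (10) with $\tau=\langle\xi,\zeta\rangle/\|\xi\|^2$. The sign condition also gives
$$\tau\le-\|\zeta\|^2/\|\xi\|^2<0,\qquad1+\tau\ge\|\psi\|^2/\|\xi\|^2>0. \tag{12}$$

Next, $\psi'=\phi\,GSv+B'S\Delta$. By (8) and (10), the left side of (11) is at most
$$o(1)\,|\tau B'^\top y|\,\|\phi\|\le o(1)(1+|G^\top y|)\|\phi\|.$$
Together with (6) and $\|y^\top\psi'\|\le M\|\phi\|$, this yields $|G^\top y|\le2M+1$. Then (11) follows. ∎

Take $y=v$ in (11). Since $v^\top Gv=1$, (6) gives $\|\psi'\|\ge(\sqrt2-o(1))\|\phi\|$. So the hypotheses cannot hold with $M=1$. For large $d$, we conclude that
$$\langle\psi,\zeta\rangle\le0\quad\Longrightarrow\quad\|\psi'\|\ge\|\phi\|\ge\|\psi\|. \tag{13}$$

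***3. The trap.*** Group the first $2K$ layers into pairs, and let $C_g,T_g$ be as in (9) for the $g$-th pair. Put
$$\psi_0=e,\qquad\psi_g=T_g\psi_{g-1},\qquad\Psi=T_K\cdots T_1.$$
Let $\mathcal T$ be the closed set of $(B_1,\dots,B_{2K})$ such that, for all $g\le K$,
$$\mathrm{rank}\,B_{2g-1}\le1,\qquad B_{2g}B_{2g-1}=0,\qquad\langle\psi_{g-1},W_{2g-1}\psi_{g-1}\rangle\le0, \tag{14}$$
and
$$\|\Psi\Sigma^{1/2}\|^2\le(1+\delta)h\omega. \tag{15}$$
By induction using (13), each $\psi_{g-1}$ is nonzero on $\mathcal T$, and so each $B_{2g-1}=v_ga_g^\top$ has rank exactly one. We attach the index $g$ to the objects of Step 2.

**Lemma 2.** *For $d$ large in terms of $K$, the set $\mathcal T$ is compact, and at each of its points:*

1. *the last inequality in (14) is strict;*
2. *$\sigma_1(B_{2g-1})\ge1$ and $\sigma_{d-1}(B_{2g})\ge\frac12$;*
3. *$v_{g+1}\notin\mathrm{range}(B_{2g})$ for $g<K$.*

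*Proof.* By (13) and (15),
$$1=\|\psi_0\|\le\|\phi_1\|\le\|\psi_1\|\le\dots\le\|\psi_K\|\le\sqrt{(1+\delta)h}.$$
Thus $|a_g|\ge1$, and Lemma 1 applies to every pair with $M=\sqrt{2h}$. By (12), $1+\tau_g\ge1/(2h)$. Then (10) gives
$$\langle\psi_{g-1},\zeta_g\rangle=\tau_g(1+\tau_g)\|\xi_g\|^2+\|\Delta_g\|^2<0,$$
which is item 1. It also gives
$$\psi_{g-1}=(1+\tau_g)\phi_gv_g+o(1). \tag{16}$$

*Pairs before the last.* Let $g<K$, and let $y\perp v_{g+1}$ be a unit vector. By (16), $\|y^\top\psi_g\|=o(1)$. So (11) and (6) give
$$|G_g^\top y|=o(1). \tag{17}$$
A unit left null vector $y$ of $B_{2g}$ has $G_g^\top y=y$. It therefore cannot be orthogonal to $v_{g+1}$, which proves item 3.

Since $G_gv_g=v_g$, (17) also gives $v_{g+1}=\pm v_g+o(1)$. By (16) with $g=1$, we have $v_1=\pm e+o(1)$. Choose signs so that $v_g=e+o(1)$ for all $g$.

*The last pair.* Evaluate at $S=ee^\top$, which is a bounded functional by (6). Since $G_ge=e+o(1)$, (11) and (16) give
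$$e^\top\psi_g(ee^\top)=\phi_g(ee^\top)+o(1),\qquad e^\top\psi_{g-1}(ee^\top)=(1+\tau_g)\phi_g(ee^\top)+o(1).$$
As $0<1+\tau_g<1$, both $|e^\top\psi_K(ee^\top)|$ and $|\phi_K(ee^\top)|$ are at least $1-o(1)$. For any unit $y\perp e$, (6) and (11) now give
$$(1+\delta)h\ge\|e^\top\psi_K\|^2+\|y^\top\psi_K\|^2\ge h+\frac{h}{2K}|G_K^\top y|^2-o(1).$$
Hence $|G_K^\top y|^2\le\frac15+o(1)$.

So for every $g\le K$ there is a hyperplane on which $|G_g^\top y|\le|y|/2$. On it, $|B_{2g}^\top y|\ge|G_g^\top y-y|\ge|y|/2$. This proves item 2.

*Compactness.* Fix $d$ and $\omega$, and apply (2) to the $2K$-layer network given by a point of $\mathcal T$. Exactly $Kd$ of its singular values vanish. As $n\to\infty$, its loss divided by $\varepsilon^{2K}$ tends to $\mathbb E\|\Psi(\Gamma)\Sigma^{1/2}\|_F^2$. This is bounded on $\mathcal T$ by (15) and equivalence of norms. So the product of the nonzero singular values is bounded. Each is at least $\frac12$, so each is bounded. ∎

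***4. Misalignments cannot cancel.***

**Lemma 3.** *For large $d$, at every point of $\mathcal T$, the linear map*
$$\mathcal L(\tilde C_1,\dots,\tilde C_K)=\sum_gT_K\cdots T_{g+1}\,\tilde C_g\,T_{g-1}\cdots T_1e$$
*is injective on the tuples $\tilde C_g=c_ga_g^\top$ with $c_g\in\mathrm{range}(B_{2g})$.*

*Proof.* The image is $\chi_K$, where $\chi_0=0$ and $\chi_g=T_g\chi_{g-1}+\phi_gc_g$. Let $g_0$ be the first index with $c_{g_0}\ne0$, and set $v_{K+1}=0$. We show for $g\ge g_0$ that the values of $\chi_g$ do not all lie in $\mathbb Rv_{g+1}$. For $g=g_0$, this follows from $\phi_{g_0}\neq0$ and Lemma 2(3).

Assume the claim for $g-1$. Let $\chi_\perp\ne0$ be the projection of $\chi_{g-1}$ onto $v_g^\perp$. Fix a value $s$ of $Sv_g$ for which $\chi_\perp$ remains a nonzero polynomial in the block $S_\perp$ of $S$ on $v_g^\perp$.

Take $y$ orthogonal to $c_g$, $v_{g+1}$, $s$ and $B_{2g}s$, and put $z=B_{2g}^\top y$. The formula for $T(S)\psi$ in Step 2 gives
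$$y^\top\chi_g=z^\top S_\perp\chi_\perp .$$
The vector $z$ ranges over a subspace of $v_g^\perp$ of dimension at least $d-5$. Apply (8), in dimension $d-1$, to the top homogeneous part of $\chi_\perp$. If $d>2K+6$, some such $y$ has $y^\top\chi_g\ne0$. Since $y\perp v_{g+1}$, the induction is complete. ∎

***5. A test point.*** Fix $t>0$ with $(1+t)^{2K}<1+\delta$. We use the classical device of placing steps at roots of orthogonal polynomials. Let $r_g$ be the roots of the monic Hermite polynomial $\mathrm{He}_K$. Let $s_j$ be the roots of the monic Chebyshev polynomial $U_m$ for the semicircle law on $[-2,2]$, which has norm one under that law. Set
$$B_{2g-1}=(1+t)ee^\top,\qquad B_{2g}=(1+1/t)(I-ee^\top)+\varepsilon\sqrt2\,r_g\,ee^\top,\qquad B_{2K+j}=\varepsilon\sqrt d\,s_jI .$$
As $\varepsilon\to0$, we have $T_ge\to(1+t)\sqrt2\,\gamma_{dd}\,e$, while $C_ge=(1+t)\sqrt2\,r_ge$. Therefore
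$$\varepsilon^{-2k}f\ \longrightarrow\ \omega\,(1+t)^{2K}2^Kd^m\;\mathbb E\Big[\mathrm{He}_K(\gamma_{dd})^2\,\big|U_m(\Gamma/\sqrt d)e\big|^2\Big]+C(d,L,t),$$
where the last term comes from the bulk columns.

By Wigner's theorem and orthogonal invariance, $|U_m(\Gamma/\sqrt d)e|^2\to1$ in $L^2$ as $d\to\infty$. The expectation therefore tends to $K!$. For large $d$, and then large $\omega$, the test point satisfies
$$\lim_{n\to\infty}\varepsilon^{-2k}f<\Lambda:=(1+\delta)\,h\,\omega\,(d-2L)^m. \tag{18}$$
At $\varepsilon=0$ its first $2K$ layers satisfy (14), because $W_{2g-1}e=-te$. They also satisfy (15) for large $\omega$, since $\|\psi_K\|^2=(1+t)^{2K}h$. So they lie in $\mathcal T$.

***6. Minimizers near the trap are interior.*** Now fix $d$ and $\omega$. Let $\mathcal N$ be the closed $r$-neighborhood of $\mathcal T$. On $\mathcal N$, let $\tilde B_{2g-1}$ and $\tilde B_{2g}$ be the singular value truncations of $B_{2g-1}$ and $B_{2g}$ to ranks $1$ and $d-1$.

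By Lemma 2, these truncations are continuous for small $r$. By Lemmas 2 and 3 and compactness, the following hold on $\mathcal N$ for all small $r$, with $c_0,C_0>0$ independent of $r$:

- the sign conditions in (14) are strict, $\sigma_1(B_{2g-1})\ge\frac14$ and $\sigma_{d-1}(B_{2g})\ge\frac14$;
- $\|B_{2g}B_{2g-1}\|\le C_0r$;
- $\|S^m\mathcal L(\tilde C)\|\ge c_0\max_g\|\tilde C_g\|$, whenever each $\tilde C_g$ has column space in that of $\tilde B_{2g}$ and row space in that of $\tilde B_{2g-1}$.

Let $\mathcal R$ be the set of all $L$-layer weights whose first $2K$ layers lie in $\mathcal N$. By coercivity, $f$ attains its minimum on $\mathcal R$. Take any sequence of minimizers, indexed by $n$. By Step 5, they satisfy $f\le\Lambda\varepsilon^{2k}$ for large $n$.

*Small singular values.* On $\mathcal R$, all but $K(d-1)+K+md=kd$ of the singular values in (2) are at least $\frac14$. Hence
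$$f\ge c\,\varepsilon^{2k}\quad\text{on }\mathcal R, \tag{19}$$
and at the minimizers these $kd$ singular values are $O(\varepsilon)$. Thus $B_l=O(\varepsilon)$ for $l>2K$. Also $C_g=\tilde C_g+O(1)$, where $\tilde C_g=\varepsilon^{-1}\tilde B_{2g}\tilde B_{2g-1}$.

*The $C_g$ are bounded.* By (4), the polynomial $\varepsilon^{-k}R$ has bounded coefficients. It is a product of $K$ factors (9) and $m$ factors $\varepsilon^{-1}B_l-W_lS$.

Suppose $\rho=\max_g\|C_g\|\to\infty$ along a subsequence, and consider the degree-$(k-1)$ part of $\varepsilon^{-k}Re$.

- The terms with no quadratic factor sum to $\pm S^m\mathcal L(\tilde C)+o(\rho)$.
- A term with $j\ge1$ quadratic factors has $j+1$ constant factors. Its size is $O(\varepsilon^j\rho^{j+1})$, and $\varepsilon\rho\le C_0r$.

So this part has norm at least $(c_0-C_1r-o(1))\rho$, with $C_1$ independent of $r$. Choosing $r<c_0/C_1$ gives a contradiction.

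*Passing to the limit.* Take any subsequence along which the weights, the $C_g$, and the $\varepsilon^{-1}B_l$ for $l>2K$ all converge. The limiting weights satisfy (14). The polynomial $\varepsilon^{-k}R$ converges to one of degree $k$ with top part $\pm S^m\Psi$. By (5), (8) and (18),
$$(d-2L)^m\|\Psi\Sigma^{1/2}\|^2\le\lim\varepsilon^{-2k}f\le\Lambda .$$
This is (15). So the first $2K$ layers converge to a point of $\mathcal T$, which lies in the interior of $\mathcal N$.

Consequently, for large $n$, every minimizer over $\mathcal R$ is interior, and hence is a local minimizer of $f$. Its loss is $\Theta(n^{-k})$ by (18) and (19). The strict sign condition gives a coefficient vector $z$ of $\psi_{g-1}$ with $z^\top W_{2g-1}z<0$. The remaining structure was shown above.

Finally, the minimum of $f$ on the boundary of $\mathcal R$ is attained and is strictly larger than its minimum on $\mathcal R$. Gradient flow started in $\mathcal R$ below that level never leaves $\mathcal R$, so (19) holds for all time. ∎

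### B.2 A critical point with the one-layer rate

The loss is invariant under simultaneous conjugation of the weights by $O(d-1)\times\{\pm1\}$. It therefore suffices to find a critical point within the fixed subspace $B_l=\mathrm{diag}(b_lI_{d-1},b_l')$.

***1. Coordinates.*** For $1\le l<L$, put $U_l=b_{l+1}\cdots b_L$ and $V_l=b'_1\cdots b'_l$. Where these are nonzero, the following are smooth coordinates:
$$\alpha=U_1,\qquad\beta=V_{L-1},\qquad c=\alpha b_1/\varepsilon,\qquad c'=\beta b_L'/\varepsilon,$$
$$u_l=U_l-U_{l-1},\qquad z_l=V_{l-1}-\beta\qquad(1<l<L).$$

Expanding (1) gives $\varepsilon^{-1}R=\mathrm{diag}(cI,c')-T(S)+O(\varepsilon)$. Here $T$ multiplies the bulk block of $S$ by $\alpha$, the entry $S_{dd}$ by $\beta$, and the rest of the last row by $0$. With $U_0=0$ and $U_L=V_0=1$, it multiplies the rest of the last column by
$$\vartheta=\sum_{l=1}^L(U_l-U_{l-1})V_{l-1}=\alpha+\beta-\alpha\beta+\langle u,z\rangle .$$
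Therefore $nf$ converges, in $C^2$ on compact sets, to
$$\Phi=(d-1)c^2+\omega c'^2+d(d-1)\alpha^2+2\omega\beta^2+\omega(d-1)\vartheta^2 .$$

***2. The limiting problem.*** Minimize $\Phi$ over $u=z=0$ and $\beta\ge1$. At $\beta=1$ we have $\Phi\ge(d+1)\omega$. At $\alpha=\beta=2$ and $c=c'=0$ we have $\Phi=4d(d-1)+8\omega$, which is smaller for $d\ge8$ and large $\omega$.

So the minimizers form a compact set $\mathcal M\subset\{\beta>1\}$. On it,
$$2\beta=(d-1)\vartheta(\alpha-1),\qquad d\alpha=\omega\vartheta(\beta-1).$$
Hence $\vartheta\ne0$ and $\alpha\ne0$, and the coordinates are valid near $\mathcal M$.

***3. Finite $n$.*** At $u=z=0$, the gradient of $\Phi$ in $(u,z)$ vanishes. Its Hessian in $(u,z)$ is $2\omega(d-1)\vartheta\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$, which is invertible near $\mathcal M$.

On a small compact neighborhood of $\mathcal M$, the implicit function theorem solves $\nabla_{(u,z)}f=0$ with $(u,z)\to0$ uniformly. After substitution, $nf$ converges uniformly to $\Phi|_{u=z=0}$. So it has an interior minimizer for large $n$. This is a critical point of $f$, and $nf$ there tends to $\Phi(\mathcal M)>0$. ∎

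## C Proof of Theorem 2

The loss is a coercive polynomial, so trajectories are bounded. Bounded gradient trajectories of an analytic function converge to a critical point (Łojasiewicz, 1984). Since $f$ decreases along the flow, it suffices in (a) to bound it at one time.

***1. Diagonal dynamics.*** Rotate so that $\Sigma=\mathrm{diag}(s_i)$ and $D=\mathrm{diag}(\omega_i)$. Put $\kappa_1=\mathrm{cond}(D)$ and $\kappa_2=\mathrm{cond}(\Sigma^2D)$, so that $\kappa=\kappa_1\kappa_2$.

The flow commutes with conjugation by diagonal sign matrices. From $A=0$ it therefore stays diagonal. With $B_l=\mathrm{diag}(b_{li})$, it reads
$$b_{li}(0)=1,\qquad\dot b_{li}=-s_i^2\,\partial f/\partial b_{li}.$$

Let $E=\varepsilon S_n$ and $\eta=(\mathbb E\|E\|^{2L})^{1/2L}$. For $n\ge d+L$ we have $\eta^2\le C_0(d+L)/n$ with a universal $C_0\ge1$, by integrating the sample covariance tail bound (Vershynin, 2018, Theorem 4.6.1). Put
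$$h=64C_0\kappa L^2(d+L)/n,\qquad\zeta_*=4Lh\log n .$$
If $\zeta_*\ge1$, then (a) is trivial with $C=256C_0$. So assume $\zeta_*<1$, which implies $n\ge d+L$.

Let $\bar b=\max_{l,i}b_{li}$ and $\pi_i=\prod_lb_{li}$. Suppose that all $b_{li}\in(0,1]$ and that $\bar b\ge2L\eta$. We have
$$\frac{\partial f}{\partial b_{li}}=2\,\mathbb E\big[(I+E)F_{l-1}\cdots F_1\,D\,R^\top F_L\cdots F_{l+1}\big]_{ii}.$$
Expand in $E$. The constant term is $2\omega_i\pi_i^2/b_{li}$, and the linear terms have mean zero. The rest is bounded in absolute value by
$$2\omega_{\max}\bar b^{2L-1}\sum_{j\ge2}\binom{2L}j(\eta/\bar b)^j\le8\omega_{\max}L^2\eta^2\,\bar b^{2L-3}.$$
Consequently
$$\frac d{dt}b_{li}^2=-4s_i^2\omega_i\pi_i^2(1+\theta_{li}),\qquad|\theta_{li}|\le4\kappa_1L^2\eta^2\,\bar b^{2L-2}/\pi_i^2. \tag{20}$$

***2. The layers stay balanced.*** Define $\zeta_i(0)=1$ and $\dot\zeta_i=-4s_i^2\omega_i\pi_i^2$. Consider the maximal initial time interval on which, for all $l$ and $i$,
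$$0<b_{li}\le1,\qquad|b_{li}^2-\zeta_i|\le\zeta_i/(2L),\qquad\zeta_i\ge\zeta_* .$$
On this interval, $\bar b^2\ge\zeta_*/2\ge4L^2\eta^2$ and $\frac12\le\pi_i^2/\zeta_i^L\le2$. Hence
$$2(L-1)s_i^2\omega_i\le\frac d{dt}\zeta_i^{-(L-1)}\le8(L-1)s_i^2\omega_i. \tag{21}$$
Integrating gives $\zeta_j^{L-1}\le4\kappa_2\zeta_i^{L-1}$ for all $i,j$. So $\bar b^{2L-2}\le8\kappa_2\zeta_i^{L-1}$.

By (20), $|\theta_{li}|\le h/\zeta_i<1$. Thus each $b_{li}$ strictly decreases. Moreover, since $\zeta_*\ge1/n$,
$$|b_{li}^2-\zeta_i|\le h\log(1/\zeta_i)\le h\log n\le\zeta_i/(4L).$$
The interval can therefore end only when $\min_i\zeta_i=\zeta_*$. By (21), this happens at a finite time $t_*$.

At that time, $\bar b^{2L}\le(8\kappa)^2\zeta_*^L$. Since $f(0)=\mathrm{tr}\,D$ and $\eta\le\bar b/(2L)$,
$$f\le f(0)(\bar b+\eta)^{2L}\le175\,\kappa^2\zeta_*^Lf(0).$$
This proves (a).

***3. Small nonzero initialization.*** Now fix $d,L,\Sigma,\Omega$. For $t\le t_*$, consider arbitrary weights within distance $\bar b(t)$ of the trajectory above. Each second derivative of $f$ retains $2L-2$ factors $F_l$. So the Hessian there has norm at most $C\bar b^{2L-2}\le C/(1+t)$, by (21).

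By Gronwall's inequality, a perturbation of the initial point grows by at most $(1+t_*)^C$ while it stays in this tube. Also $t_*\le Cn^{L}$, by (21). For large $C'$, an initialization of size $n^{-C'}$ thus stays within $1/n\le\bar b$ of the trajectory up to time $t_*$. It follows that
$$f(A^\infty)\le C(\log n/n)^L. \tag{22}$$

***4. Removing the logarithm.*** We have $f(A)=\mathsf F(A,1/n)$ for a polynomial $\mathsf F$. Consider the set of pairs $(s,v)$ such that $v$ is a critical value of $\mathsf F(\cdot,s)$. It is semialgebraic, and its fibers are finite because a polynomial has finitely many critical values.

For small $s>0$, such a set is a finite union of graphs of semialgebraic functions. Each is identically zero or asymptotic to $cs^q$ with $c\ne0$ and $q$ rational (Bochnak et al., 1998).

For large $n$, (22) excludes every branch with $q<L$. Hence $f(A^\infty)=O(n^{-L})$, and Proposition 1 gives (b). ∎

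## D Proof of Theorem 3

***1. Backward and forward passes.*** Define
$$u_L=x,\quad u_{l-1}=(I-HA_l)u_l,\qquad p_0=\Omega u_0,\quad p_l=(I-A_lH)p_{l-1},\qquad g_l=Hp_{l-1}.$$
Then $f=\mathbb E\,u_0^\top\Omega u_0$ and $\nabla_{A_l}f=-2G_l$, where $G_l=\mathbb E\,u_lg_l^\top$. Put $q=\mathbb E\,p_0^\top Hp_0$.

Let $\Pi$ project onto the range of $\Omega^{1/2}H\Omega^{1/2}$. Gaussian conditioning gives $f_{\rm Bayes}=\mathbb E|(I-\Pi)\Omega^{1/2}x|^2$. Since $u_0-x\in\mathrm{range}(H)$,
$$f-f_{\rm Bayes}=\mathbb E|\Pi\Omega^{1/2}u_0|^2\le q/\mu .$$
It remains to bound $q$. Set
$$a_l=\|A_l\|_F,\qquad T=\sum_la_l,\qquad M=2(1+T),\qquad\alpha_l^2=\mathbb E\,g_l^\top A_lg_l,\qquad\beta_l^2=\mathbb E\,u_l^\top A_lu_l.$$

Because $A_lHA_l\preceq A_l/2$, the forward pass satisfies
$$p_l^\top Hp_l\le p_{l-1}^\top Hp_{l-1}-g_l^\top A_lg_l.$$
For the backward pass, write $u_l=x-H\rho_l$, with $\rho_L=0$ and $\rho_{l-1}=\rho_l+A_lu_l$. Then
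$$\rho_{l-1}^\top H\rho_{l-1}-\rho_l^\top H\rho_l=2(x-u_l)^\top A_lu_l+u_l^\top A_lHA_lu_l\le x^\top A_lx-\tfrac12u_l^\top A_lu_l .$$
Summing both inequalities and using $H^2\preceq H$ yields
$$\mathbb E|g_l|^2\le q,\qquad\sum_l\alpha_l^2\le q,\qquad\mathbb E|u_l|^2\le M,\qquad\sum_l\beta_l^2\le2T. \tag{23}$$
In particular, $q\le\mathbb E|u_0|^2\le M$.

***2. Stationarity.*** The direction $-A$ is feasible, so
$$\lambda\sum_la_l^2\le\sum_l\langle G_l,A_l\rangle\le\sum_l\alpha_l\beta_l\le\sqrt{2Tq}\le M. \tag{24}$$
If $T\ge1$, this gives $\lambda T^2/L\le4T$. In either case,
$$M\le\max(4,16L/\lambda)\le\lambda/(8\nu).$$

Stationarity says that $A_l$ is the projection of $G_l/\lambda$ onto the constraint set. Since $\|G_l\|_F\le M<\lambda/2$, the upper constraint is inactive. So $\lambda A_l$ is the positive part of $(G_l+G_l^\top)/2$. Therefore, for every $U\succeq0$,
$$\langle G_l,A_l\rangle=\lambda a_l^2,\qquad\langle G_l,U\rangle\le\lambda a_l\|U\|_F,\qquad\lambda\|A_l-A_{l+1}\|_F\le\|G_l-G_{l+1}\|_F. \tag{25}$$

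***3. The first layer detects the excess risk.*** Since $u_1=u_0+HA_1u_1$, (23) gives $\langle G_1,\Omega\rangle\ge q-a_1M$. By (25), $\langle G_1,\Omega\rangle\le\lambda a_1\nu$. Hence $a_1\ge q/(2\nu\lambda)$.

***4. Later layers are nearly as large.*** The recursions give
$$G_l-G_{l+1}=\mathbb E\big[u_{l+1}(HA_lg_l)^\top-HA_{l+1}u_{l+1}g_l^\top\big].$$
Suppose $a_{l+1}<a_l$. By (23) and (25),
$$\lambda\|A_l-A_{l+1}\|_F\le\sqrt{a_l}\,\big(\sqrt M\alpha_l+\sqrt q\,\beta_{l+1}\big),$$
and
$$\lambda a_l(a_l-a_{l+1})\le\langle G_l-G_{l+1},A_l\rangle=\mathbb E\,u_{l+1}^\top(A_l-A_{l+1})HA_lg_l\le\|A_l-A_{l+1}\|_F\sqrt{Ma_l}\;\alpha_l .$$
Combining the two,
$$a_l-a_{l+1}\le\lambda^{-2}\big(M\alpha_l^2+\sqrt{Mq}\,\alpha_l\beta_{l+1}\big).$$
By (23), all these decreases sum to at most $2Mq/\lambda^2\le q/(4\nu\lambda)$. With Step 3, we get $a_l\ge q/(4\nu\lambda)$ for every $l$.

***5. Conclusion.*** Inserting this bound in (24) gives $Tq/(4\nu)\le\sqrt{2Tq}$, that is, $Tq\le32\nu^2$. Also $T\ge Lq/(4\nu\lambda)$. Hence
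$$q^2\le128\,\nu^3\lambda/L=1536\,\nu^{7/2}L^{-1/2},$$
so $q\le40\,\nu^{7/4}L^{-1/4}$. ∎
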